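# COMMON SUPPORT FUNCTIONALS OF FAMILIES OF CONVEX SETS AND THE RADON–NIKODÝM PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a family of bounded closed convex sets in a real Banach space $X$, this paper asks whether one nonzero functional attains its supremum on all of them. We prove that $X$ has the Radon–Nikodým property if and only if every family that is compact in the Hausdorff metric has such a functional, and that a generic functional then works. This gives exact conditions for the attainable separation of compact families and for the simultaneous solvability of compact families of convex problems. For measurable families, we prove that a generic functional always attains its supremum on almost every member if and only if both $X$ and $X^*$ have the Radon–Nikodým property. Every separable space failing the latter condition carries a random equivalent norm which each fixed nonzero functional almost surely fails to attain.

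**Keywords.** Attainable separation; Bishop–Phelps theorem; Radon–Nikodým property; Well-posed solvability.

## 1. Introduction

In 1963, Bishop and Phelps [1] proved that the support functionals of a bounded closed convex set $A$ in a real Banach space $X$, that is, the functionals attaining their supremum on $A$, are dense in $X^*$. Separation with attainment and parametric optimization need more, namely one functional that supports several sets at once.

Zheng [2] obtained such functionals without assuming reflexivity. He started from the sets that are *continuous* in the sense of Gale and Klee [3], whose support function is continuous off the origin. In a reflexive space these are exactly the closed convex sets on which every maximizing sequence of a nonzero functional bounded above has a weakly convergent subsequence [2, Proposition 2.1]. He called the latter property $*$-continuity, and derived attainable separation and well-posed solvability from it. For bounded sets, however, $*$-continuity is weak compactness, by James' theorem [4]. When the sets have no compactness, the outcome depends on the space, as Edelstein and Thompson [5] and Borwein, Jiménez-Sevilla and Moreno [6] showed (see also the survey [7]).

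**Theorem 1.1.** *There are two convex bodies in $c_0$ without a nonzero common support functional. No such pair exists in a space with the convex point of continuity property.*

Countable families can be treated by Baire's theorem, through the following result of Phelps, Bourgain and Stegall on the Radon–Nikodým property (RNP); see [8, Section 3.5].

**Theorem 1.2.** *A Banach space has the RNP if and only if the support functionals of each of its bounded closed convex sets form a residual set.*

Stegall's variational principle [9] likewise handles countably many optimization problems with one linear perturbation. For a continuum of problems, parametric variational principles such as [10] let the perturbation depend on the parameter.

This paper keeps the functional fixed, and determines the spaces in which it can be found for two kinds of uncountable families.

(a) Every Hausdorff compact family of bounded closed convex sets has a nonzero common support functional if and only if $X$ has the RNP (Theorem 3.1). Without the RNP, some equivalent norm is attained by only countably many functionals on each line in a prescribed direction (Theorem 3.2). This strengthens both implications of Theorem 1.2.

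(b) For every measurable family of such sets a generic functional supports almost every member if and only if both $X$ and $X^*$ have the RNP (Theorem 3.3). In these spaces, Gale–Klee continuity yields Zheng's weak well-posedness generically and almost surely.

For example, James' nonreflexive space has the properties in (a) and (b), $\ell_1$ has only the one in (a), and $c_0$ and $L_1[0,1]$ have neither. We do not characterize the spaces in which finite or countable families have common support functionals (see Remark 3.1).

Several tools are borrowed. The transfinite slicing of the bidual ball, and the device of tilting a functional away from a weak\*-compact convex set, are adapted from Ghoussoub and Maurey [11]. The tree in Proposition 2.2 follows the constructions of sets without weak\*-extreme points by Bourgain and in [12]. Proposition 2.3 combines a tree in the manner of Stegall [13] with the argument of Pietsch's domination theorem. The passage from an exposed point to a vector measure comes from the theory of set-valued measures [14]. We also use a renorming of Davis and Johnson [15].

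## 2. Preliminaries

Throughout, $X$ is a nonzero real Banach space, regarded as a subspace of $X^{**}$. Balls are closed, and closed convex subsets of $X$ are nonempty. A *convex body* is a bounded closed convex set with nonempty interior. For $A\subset X$, $x^*\in X^*$ and $\eta>0$, let
$$\sigma_A(x^*):=\sup_{a\in A}\langle x^*,a\rangle,\qquad S(A,x^*,\eta):=\{a\in A:\langle x^*,a\rangle\ge\sigma_A(x^*)-\eta\}.$$
The latter set is a *slice* of $A$. A sequence $\{a_k\}\subset A$ is *maximizing* for $x^*$ if $\langle x^*,a_k\rangle\to\sigma_A(x^*)$. If $A$ is bounded, the inequality $\langle x^*+su^*,a_k\rangle\le\sigma_A(x^*+su^*)$ shows that such a sequence satisfies
$$\limsup_{k\to\infty}\langle u^*,a_k\rangle\le\sigma_A'(x^*;u^*)\quad\forall u^*\in X^*,\tag{2.1}$$
where $\sigma_A'$ is the one-sided directional derivative. The Hausdorff distance between bounded closed convex sets is $\operatorname{haus}(A,B)=\sup_{\|x^*\|\le1}|\sigma_A(x^*)-\sigma_B(x^*)|$.

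**Definition 2.1.** A family $\{A_t\}_{t\in T}$ of closed convex sets in $X$ is said to be

(i) *compact* if the sets are bounded, $T$ is a compact metric space, and $t\mapsto A_t$ is continuous for the Hausdorff distance;

(ii) *measurable* if $T$ carries a complete probability measure $\mu$ and there are strongly measurable maps $a_n:T\to X$ with $A_t=\operatorname{cl}\{a_n(t):n\in\mathbb N\}$ for all $t$.

The RNP passes to closed subspaces and to $X\times\mathbb R$, and it is determined by separable subspaces. We also need the following known results (see [8, 9, 13, 16, 17]).

**Lemma 2.1.** *Let $C$ be a bounded closed convex set in $X$.*

*(i) A Fréchet derivative of $\sigma_C$ belongs to $C$. If $X$ has the RNP, then $\sigma_C$ is Fréchet differentiable on a residual subset of $X^*$.*

*(ii) If $X$ has the RNP and $\varphi:C\to\mathbb R$ is lower semicontinuous and bounded below, then there is a dense set of $x^*\in X^*$ for which every minimizing sequence of $\varphi-x^*$ on $C$ converges in norm.*

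*(iii) If $X$ fails the RNP, then $B_X$ contains a separable closed convex set whose slices have diameters bounded away from $0$.*

*(iv) $X^*$ has the RNP if and only if every separable subspace of $X$ has a separable dual.*

**Lemma 2.2.** *Let $C$ be a bounded closed convex set, and let $\emptyset\ne D\subset C$.*

*(i) If $\sigma_D=\sigma_C$ on $B(x^*,r)$, then $d(u,\operatorname{co}D)\le\eta/r$ for all $u\in S(C,x^*,\eta)$.*

*(ii) If $D$ is convex, $C=\overline{\operatorname{co}}(D\cup D')$ and $\sigma_{D'}(x^*)<\sigma_D(x^*)$, then $d(a_k,D)\to0$ for every sequence $\{a_k\}\subset C$ maximizing for $x^*$.*

*Proof.* (i) For $\|u^*\|=1$, one has $\langle x^*+ru^*,u\rangle\le\sigma_D(x^*+ru^*)\le\sigma_C(x^*)+r\sigma_D(u^*)$. Hence $\langle u^*,u\rangle\le\sigma_D(u^*)+\eta/r$, and the separation theorem gives the estimate.

(ii) Up to a null sequence, $a_k=(1-s_k)v_k+s_kv_k'$ with $v_k\in D$, $v_k'\in\operatorname{co}D'$ and $s_k\in[0,1]$. The strict inequality forces $s_k\to0$. □

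Call $M\subset X^{**}$ *$\varepsilon$-small* if, for some $\eta>0$, any two points of $\{x\in X:d(x,M)<\eta\}$ are at most $\varepsilon$ apart. A *slicing* is a transfinite sequence $(L_\alpha)_{\alpha\le\kappa}$ such that $L_0=B_{X^{**}}$, $L_\kappa=\emptyset$, intersections are taken at limit ordinals, and
$$L_{\alpha+1}=L_\alpha\setminus H_\alpha,\qquad H_\alpha=\{z\in X^{**}:\langle z,x_\alpha^*\rangle>c_\alpha\},$$
for some $x_\alpha^*\in X^*$ and $c_\alpha\in\mathbb R$. Its *piece of index $\alpha$* is the weak\* closure of $L_\alpha\setminus L_{\alpha+1}$. All terms and pieces are weak\*-compact and convex.

**Proposition 2.1.** *If $X$ has the RNP, then there are slicings $\mathcal C_1,\mathcal C_2,\dots$ such that every term of $\mathcal C_k$ is a term of $\mathcal C_{k+1}$ and every piece of $\mathcal C_k$ is $\frac1k$-small.*

*Proof.* Let $L\subset B_{X^{**}}$ be weak\*-compact and convex, let $H=\{z:\langle z,x_0^*\rangle>c\}$ meet $L$, and let $\varepsilon>0$. We claim that some weak\*-open half-space $H'$ meets $L$ in a set whose weak\* closure is $\varepsilon$-small and contained in $H$.

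We may assume that $\|x_0^*\|<1$. Apply Lemma 2.1(ii) to $\varphi:=d(\cdot,L)$ on $2B_X$, obtaining $x^*\in B_{X^*}$ close to $x_0^*$. For $\eta\in(0,1)$, put
$$s:=\max_{z\in L}\langle z,x^*\rangle,\qquad M:=\{z\in L:\langle z,x^*\rangle\ge s-\eta\}.$$
If $\|x^*-x_0^*\|$ and $\eta$ are small, then $M\subset H$. Since $\|x-z\|-\langle x^*,x\rangle\ge-\langle z,x^*\rangle$, one has $\varphi-x^*\ge-s$ on $X$. On the other hand, if $x\in X$ and $d(x,M)<\eta$, then $x\in2B_X$ and
$$\varphi(x)-\langle x^*,x\rangle\le-s+3\eta\le\inf_{2B_X}(\varphi-x^*)+3\eta.$$
By the choice of $x^*$, the set $M$ is $\varepsilon$-small for small $\eta$. Thus $H':=\{z:\langle z,x^*\rangle>s-\eta\}$ proves the claim.

Start with the slicing $\mathcal C_0:=(B_{X^{**}},\emptyset)$. Given consecutive terms $L_\alpha$ and $L_\alpha\setminus H_\alpha$ of $\mathcal C_{k-1}$, apply the claim repeatedly with $H=H_\alpha$ and $\varepsilon=1/k$, beginning at $L_\alpha$. Remove $H'$ at each step, and take intersections at limit ordinals. Each step removes a nonempty subset of $H_\alpha$, so the process ends at $L_\alpha\setminus H_\alpha$. Concatenating these sequences gives $\mathcal C_k$. □

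The next two propositions describe what is available when $X$ or $X^*$ fails the RNP.

**Proposition 2.2.** *If $X$ fails the RNP, then there are $\rho>0$ and a closed convex set $K\subset B_X\times[1,2]$ with the following property. If $\sigma_K(x^*,\cdot)$ is differentiable at $s\in\mathbb R$ and $\{(v_k,l_k)\}\subset K$ is maximizing for $(x^*,s)$, then*
$$\liminf_{k\to\infty}\|v_k-x\|\ge\rho\quad\forall x\in X.$$

*Proof.* Take a separable closed convex set $C\subset B_X$ and $\rho>0$ such that all slices of $C$ have diameter greater than $5\rho$. Let $\{y_n\}_{n\ge1}$ be dense in $C$, and let $O_n$ be the set of functionals that define some slice of $C$ disjoint from $B(y_n,2\rho)$.

Each $O_n$ is dense in $X^*$. Otherwise $C\cap B(y_n,2\rho)$ and $C$ have the same support function on some ball $B(x^*,r)$. Lemma 2.2(i) then gives $\operatorname{diam}S(C,x^*,\eta)\le4\rho+2\eta/r$ for all $\eta>0$, a contradiction.

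We construct a rooted tree in which each node has a nonempty finite set of children. A node $\alpha$ of level $n$ carries a slice $S_\alpha=S(C,x_\alpha^*,\eta_\alpha)$, a point $u_\alpha\in S(C,x_\alpha^*,2^{-n-2}\eta_\alpha)$, and a nondegenerate closed interval $I_\alpha$ of length at most $2^{-n}$. At the root, of level $0$, take the functional $0$, the number $1$, any point of $C$, and the interval $[1,2]$.

Given $\alpha$ of level $n$, put $r:=\eta_\alpha/4$. For each $y^*\in O_{n+1}\cap B(x_\alpha^*,r)$, choose $\eta(y^*)\in(0,\eta_\alpha/2]$ such that $S(C,y^*,\eta(y^*))$ misses $B(y_{n+1},2\rho)$. This slice lies in $S(C,x_\alpha^*,\eta(y^*)+2r)\subset S_\alpha$. Let $D$ be the union of the thinner slices $S(C,y^*,2^{-n-3}\eta(y^*))$. By density and continuity, $\sigma_D=\sigma_C$ on $B(x_\alpha^*,r)$. Hence $d(u_\alpha,\operatorname{co}D)\le2^{-n}$ by Lemma 2.2(i).

We can therefore give $\alpha$ finitely many children $\beta$, with convex weights $\lambda_\beta$, such that
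$$S_\beta\subset S_\alpha\setminus B(y_{n+1},2\rho),\qquad\Big\|u_\alpha-\sum_\beta\lambda_\beta u_\beta\Big\|\le2^{1-n}.$$
Choose their intervals pairwise disjoint and inside $I_\alpha$.

Put $p_\alpha^0:=(u_\alpha,\min I_\alpha)$ and $p_\alpha^{j+1}:=\sum_\beta\lambda_\beta p_\beta^j$, summing over the children of $\alpha$. At level $n$, induction gives $\|p_\alpha^{j+1}-p_\alpha^j\|\le2^{1-n-j}$ in the maximum norm. The limits $p_\alpha\in S_\alpha\times I_\alpha$ therefore exist and satisfy $p_\alpha=\sum_\beta\lambda_\beta p_\beta$. Let $K_\alpha$ be the closed convex hull of the points $p_\beta$, where $\beta$ runs over $\alpha$ and its descendants. Let $K$ be the set belonging to the root. Then
$$K_\alpha\subset S_\alpha\times I_\alpha,\qquad K=\overline{\operatorname{co}}\bigcup_{\alpha\text{ of level }n}K_\alpha\quad\forall n.$$

Now let $x^*$, $s$ and $\{(v_k,l_k)\}$ be as in the statement, and let $l$ be the derivative. Fix $x\in X$. If $d(x,C)\ge\rho$, there is nothing to prove. Otherwise take $n$ with $\|x-y_n\|<\rho$. By (2.1), the second coordinates of every maximizing sequence for $(x^*,s)$ tend to $l$. Hence $\sigma_{K_\alpha}(x^*,s)=\sigma_K(x^*,s)$ implies $l\in I_\alpha$, and so this equality holds for exactly one node $\alpha$ of level $n$. Lemma 2.2(ii) gives $d(v_k,S_\alpha)\to0$. Since $d(x,S_\alpha)\ge\rho$, the conclusion follows. □

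**Proposition 2.3.** *Let $X$ be separable with nonseparable dual. Then there are $c>0$ and step functions $d_n:[0,1]\to B_X$ such that*

*(i) for each $x^*\in X^*$, $2^n\langle x^*,d_n(t)\rangle\to0$ for almost every $t$;*

*(ii) for each $t$, some $h_t^*\in B_{X^*}$ satisfies $\langle h_t^*,d_n(t)\rangle\ge c$ for all $n$.*

*Proof.* For some $c>0$, there is an uncountable set $U_0\subset B_{X^*}$ whose points are more than $3c$ apart. Since $B_{X^*}$ is weak\*-compact and metrizable, we may discard countably many points so that every nonempty relatively weak\*-open set $U\subset U_0$ is uncountable. Fix such a set $U$ and $\delta>0$, and let
$$G:=\{d\in B_X:\langle u^*,d\rangle>c\text{ for some }u^*\in U\}\neq\emptyset.$$
We claim that there are finitely many $e_i\in G$ and positive weights $\pi_i$ with sum $1$ such that
$$\sum_i\pi_i\langle x^*,e_i\rangle^2<\delta\quad\forall x^*\in B_{X^*}.\tag{2.2}$$

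Suppose not. In $C(B_{X^*},w^*)$, separate the convex hull of the functions $\langle\cdot,d\rangle^2$, $d\in G$, from the open convex set $\{q:\max q<\delta\}$. This gives a probability measure $\nu$ on $B_{X^*}$ such that the evaluation operator $J:X\to L_2(\nu)$ satisfies $\|Jd\|^2\ge\delta$ on $G$. Distinguishing unit vectors inside and outside $G$, we get
$$\langle u^*,x\rangle\le c\|x\|+\delta^{-1/2}\|Jx\|\quad\forall(u^*,x)\in U\times X.$$
The right side is the support function of the weak\*-compact convex set $cB_{X^*}+\delta^{-1/2}J^*(B_{L_2(\nu)})$, which therefore contains $U$. As $L_2(\nu)$ is separable, $U$ lies within distance $c$ of a norm separable set. This is impossible, and the claim follows.

Attach $U_0$ to $[0,1]$. At stage $n\ge1$, consider each interval of the previous stage together with its attached set $U$, and apply (2.2) with $\delta=8^{-n}$. Divide the interval in the proportions $\pi_i$. On the $i$th part put $d_n:=e_i$, and attach to this part the nonempty relatively open set $\{u^*\in U:\langle u^*,e_i\rangle>c\}$.

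Then $\int_0^1\langle x^*,d_n(t)\rangle^2dt\le8^{-n}\|x^*\|^2$. Hence $\sum_n4^n\langle x^*,d_n(t)\rangle^2<\infty$ almost everywhere, which gives (i). For (ii), take $h_t^*$ in the intersection of the weak\* closures of the decreasing sets attached to the intervals containing $t$. □

## 3. Main Results

We first treat compact families. For such a family in $B_X$ and $V\subset T$, let
$$F(t,x^*):=\{z\in X^{**}:z\le\sigma_{A_t}\text{ on }X^*,\ \langle z,x^*\rangle=\sigma_{A_t}(x^*)\},\qquad F(V,x^*):=\bigcup_{t\in V}F(t,x^*).$$
Thus $F(t,x^*)=\partial\sigma_{A_t}(x^*)$ is a nonempty subset of $B_{X^{**}}$, and the graph of $F$ is closed in $T\times X^*\times(B_{X^{**}},w^*)$.

**Lemma 3.1.** *Let $\{A_t\}_{t\in T}$ be a compact family in $B_X$, and let $L\subset X^{**}$ be weak\*-compact and convex. If $L$ meets $F(T,y^*)$ for every $y^*$ in some ball $B(x^*,r)$, then $d(L,X)=0$.*

*Proof.* Suppose that $d(L,X)>\eta>0$, and take $\delta>0$ with $\delta(2\|x^*\|+r+1)<r\eta$. Choose a finite $\delta$-net $\{A_{t_i}\}$ of the family and points $a_i\in S(A_{t_i},x^*,\delta)$. Separate the weak\*-compact convex set $L+\eta B_{X^{**}}$ from the finite dimensional span of the $a_i$. This gives $u^*\in X^*$ of norm one that vanishes at each $a_i$ and is at most $-\eta$ on $L$.

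Let $y^*:=x^*+ru^*$. Given $t$, take $i$ with $\operatorname{haus}(A_t,A_{t_i})\le\delta$. Then
$$\sigma_{A_t}(y^*)\ge\langle x^*,a_i\rangle-\delta(\|x^*\|+r)\ge\sigma_{A_t}(x^*)-\delta(2\|x^*\|+r+1)>\sigma_{A_t}(x^*)-r\eta.$$
But a point $z\in L\cap F(t,y^*)$ would give $\sigma_{A_t}(y^*)=\langle z,y^*\rangle\le\sigma_{A_t}(x^*)-r\eta$. Hence $L$ misses $F(T,y^*)$, a contradiction. □

**Theorem 3.1.** *For a Banach space $X$, the following statements are equivalent:*

*(i) $X$ has the RNP.*

*(ii) For every compact family $\{A_t\}_{t\in T}$ in $X$, the functionals that support $A_t$ for all $t\in T$ form a residual subset of $X^*$.*

*(iii) Every compact family of convex bodies in $X$ has a nonzero common support functional.*

*If they fail, then there are convex bodies $A_t$, $t\in[0,1]$, Lipschitz in $t$ for the Hausdorff distance, such that each nonzero functional supports $A_t$ for at most countably many $t$.*

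*Proof.* Suppose that (i) holds. We may assume that all $A_t$ lie in $B_X$. Take the slicings $\mathcal C_k$ of Proposition 2.1, and let $Q\subset B_{X^{**}}$ be nonempty and weak\*-compact. By compactness, the first term of $\mathcal C_k$ that misses $Q$ has a successor index. Hence there is a last term meeting $Q$. Denote its index by $\gamma_k(Q)$, and the piece of that index by $M_k(Q)$. Then
$$M_k(Q)\cap Q\ne\emptyset,\qquad M_{k+1}(Q)\subset M_k(Q).\tag{3.1}$$
The inclusion holds because passing from $\mathcal C_k$ to $\mathcal C_{k+1}$ can only shrink the last term meeting $Q$ and enlarge the first term missing $Q$.

Let $\mathcal V$ be a countable collection of nonempty closed subsets of $T$ that contains a neighborhood base at each point. Since $F$ has closed graph, $F(V,x^*)$ is weak\*-compact for $V\in\mathcal V$. For the same reason, the sets
$$\{x^*\in X^*:\gamma_k(F(V,x^*))\ge\alpha\}\quad\text{and}\quad\{t\in T:\gamma_k(F(t,x^*))\ge\alpha\}\tag{3.2}$$
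are closed for every ordinal $\alpha$.

On any nonempty open set, the ordinal-valued function $x^*\mapsto\gamma_k(F(V,x^*))$ takes a least value. By (3.2), it is constant near a point where it does so. It is therefore locally constant on a dense open set. Let $G$ be the intersection of these dense open sets over $k\in\mathbb N$ and $V\in\mathcal V$.

Fix $x^*\in G$ and $t\in T$. We show that $x^*$ supports $A_t$. Put $M_k:=M_k(F(t,x^*))$, and let $\Sigma_k$ be the weak\*-compact convex set of all $z\in B_{X^{**}}$ such that
$$\langle z,u^*\rangle\le\sigma_{A_t}(u^*)+\frac{\|u^*\|}k\quad\forall u^*\in X^*,\qquad\langle z,x^*\rangle\ge\sigma_{A_t}(x^*)-\frac{\|x^*\|+2}k.$$
By (3.2), there is a neighborhood $V\in\mathcal V$ of $t$ such that
$$\gamma_k(F(V,x^*))=\gamma_k(F(t,x^*)),\qquad\operatorname{haus}(A_s,A_t)\le1/k\quad\forall s\in V.$$
Since $x^*\in G$, the function $\gamma_k(F(V,\cdot))$ is constant on a ball $B(x^*,r)$ with $0<r\le1/k$. For each $y^*$ in this ball, $F(V,y^*)$ meets $M_k$ by (3.1). Moreover $F(V,y^*)\subset\Sigma_k$. Indeed, $z\in F(s,y^*)$ with $s\in V$ satisfies $z\le\sigma_{A_s}$ and
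$$\langle z,x^*\rangle\ge\sigma_{A_s}(y^*)-\frac1k\ge\sigma_{A_s}(x^*)-\frac2k.$$
Lemma 3.1 now gives $d(M_k\cap\Sigma_k,X)=0$. Choose $x_k\in X$ with $d(x_k,M_k\cap\Sigma_k)<1/k$.

For each fixed $j$, (3.1) shows that $d(x_k,M_j)\to0$ as $k\to\infty$. Since $M_j$ is $\frac1j$-small, $\{x_k\}$ is a Cauchy sequence. By the definition of $\Sigma_k$, its limit $x$ satisfies $\langle u^*,x\rangle\le\sigma_{A_t}(u^*)$ for all $u^*$, and $\langle x^*,x\rangle\ge\sigma_{A_t}(x^*)$. Thus $x\in A_t$ and $x^*$ supports $A_t$ at $x$. This proves (ii), and (ii)$\Rightarrow$(iii) is clear.

Finally, suppose that $X$ fails the RNP, and take $K$ and $\rho$ from Proposition 2.2. For $t\in[0,1]$, put $\theta_t:=\rho(1+t)/8$ and
$$A_t:=\operatorname{cl}\{v+\theta_tlb:(v,l)\in K,\ b\in B_X\}.\tag{3.3}$$
These are convex bodies with $\sigma_{A_t}(x^*)=\sigma_K(x^*,\theta_t\|x^*\|)$, so they are Lipschitz in $t$.

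Suppose that $x^*\ne0$ supports $A_t$ at $x=\lim_k(v_k+\theta_tl_kb_k)$. Then $\{(v_k,l_k)\}$ is maximizing on $K$ for $(x^*,\theta_t\|x^*\|)$, and $\limsup_k\|v_k-x\|\le\rho/2$. By Proposition 2.2, the convex function $\sigma_K(x^*,\cdot)$ is not differentiable at $\theta_t\|x^*\|$. This happens for at most countably many $t$. The last assertion follows, and with it (iii)$\Rightarrow$(i). □

**Corollary 3.1.** *$X$ has the RNP if and only if the following attainable separation theorem holds. Whenever $\{A_t\}_{t\in T}$ and $\{B_t\}_{t\in T}$ are compact families and some $x_0^*\in X^*$ satisfies $\inf_{A_t}x_0^*>\sup_{B_t}x_0^*$ for all $t$, there is $x^*\in X^*$ such that*
$$\min_{x\in A_t}\langle x^*,x\rangle>\max_{x\in B_t}\langle x^*,x\rangle\quad\forall t\in T.$$

*Proof.* By the compactness of $T$, the functionals $x_0^*$ with the stated property form an open set. Under the RNP, apply Theorem 3.1 to $\{-A_t\}$ and $\{B_t\}$. Without it, let $\{B_t\}$ be the family (3.3), and let all $A_t$ equal one sufficiently distant singleton. □

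We now turn to the convex optimization problem
$$\mathscr P_A(f)\qquad\qquad\text{minimize }f(x)\quad\text{subject to }x\in A.$$

**Theorem 3.2.** *For a Banach space $X$, the following statements are equivalent:*

*(i) $X$ has the RNP.*

*(ii) Let $A\subset X$ be bounded, closed and convex, and let $\mathcal F$ be a set of bounded lower semicontinuous convex functions on $A$ that is compact in the uniform norm. Then there is a dense set of $x^*\in X^*$ for which $\mathscr P_A(f+x^*)$ is solvable for all $f\in\mathcal F$.*

*If they fail, then for each nonzero $u^*\in X^*$ there is an equivalent norm on $X$ such that every line $x^*+\mathbb Ru^*$ contains at most countably many norm attaining functionals.*

*Proof.* Suppose that (i) holds, and let $m$ be a common upper bound for the functions in $\mathcal F$. The sets
$$E_f:=\{(x,s)\in A\times\mathbb R:f(x)\le s\le m\}$$
satisfy $\operatorname{haus}(E_f,E_g)\le\|f-g\|_\infty$, so they form a compact family in $X\times\mathbb R$. Given $x_0^*\in X^*$, Theorem 3.1 provides a common support functional $(-y^*,-\tau)$ arbitrarily close to $(-x_0^*,-1)$. Then $x^*:=y^*/\tau$ is close to $x_0^*$ and has the property in (ii).

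Suppose that (i) fails, and let $u^*\ne0$. Then $H:=\ker u^*$ also fails the RNP. Take $K\subset B_H\times[1,2]$ and $\rho$ from Proposition 2.2, choose $e\in X$ with $\langle u^*,e\rangle=1$, and put
$$D:=\operatorname{cl}\{v+le+\tfrac\rho2b:(v,l)\in K,\ b\in B_H\},\qquad B:=\overline{\operatorname{co}}(D\cup-D).$$
The bounded symmetric set $B$ contains $\frac\rho2B_H$ and a point outside $H$. Hence it is the unit ball of an equivalent norm.

Fix $x^*$, and suppose that $x^*+tu^*$ supports $D$ at $x=\lim_k(v_k+l_ke+\frac\rho2b_k)$. Then $\{(v_k,l_k)\}$ is maximizing on $K$ for $(x^*|_H,\langle x^*,e\rangle+t)$, and
$$\limsup_{k\to\infty}\|v_k-(x-\langle u^*,x\rangle e)\|\le\rho/2.$$
Thus $\sigma_K(x^*|_H,\cdot)$ is not differentiable at $\langle x^*,e\rangle+t$, which leaves only countably many $t$. The same holds for $-D$.

Since $u^*\ge1$ on $D$, the difference $\sigma_D(x^*+tu^*)-\sigma_{-D}(x^*+tu^*)$ is strictly increasing in $t$, so it vanishes at most once. For every other $t$, Lemma 2.2(ii) shows that $x^*+tu^*$ can support $B$ only if it supports $D$ or $-D$. This proves the last assertion. In particular, (ii) fails for $A=B$ and $\mathcal F=\{tu^*|_B:t\in[0,1]\}$. □

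**Remark 3.1.** In the last assertion of Theorem 3.1, "countably many" cannot in general be replaced by "finitely many". This is a slight extension of the second part of Theorem 1.1. Let $X$ have the convex point of continuity property but not the RNP [18], and let $A_1,A_2,\ldots\subset B_X$ be convex bodies. The body $C:=\operatorname{cl}\sum_j2^{-j}A_j$ has a point $z$ at which its weak and norm topologies agree. This is a boundary point, so some $x^*\ne0$ supports $C$ at $z$.

Fix $j$, and write $z=\lim_n(a_n+b_n)$ with $a_n\in2^{-j}A_j$ and $b_n\in\sum_{i\ne j}2^{-i}A_i$. For a free ultrafilter $\mathcal U$ on $\mathbb N$, the points $a_n+b_m\in C$ tend to $z$ weakly, hence in norm, along $\mathcal U\times\mathcal U$. Thus $\{a_n\}$ converges in norm along $\mathcal U$, and $x^*$ supports $A_j$. So countable families of convex bodies do not detect the RNP.

For measurable families, the dual space enters as well. Recall that bounded closed convex sets are continuous in the sense of Gale and Klee.

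**Theorem 3.3.** *For a Banach space $X$, the following statements are equivalent:*

*(i) Both $X$ and $X^*$ have the RNP.*

*(ii) For every measurable family $\{A_t\}$ of continuous closed convex sets, there is a residual set of $x^*\in X^*$ with the following property: for almost every $t$, either $\sigma_{A_t}(x^*)=+\infty$, or every sequence in $A_t$ maximizing for $x^*$ converges weakly to a maximizer.*

*(iii) For every uniformly bounded measurable family $\{A_t\}$, the functionals that support $A_t$ for a non-null set of $t$ are dense in $X^*$.*

*If they fail and $X$ is separable, then there is a measurable family $\{A_t\}$ of unit balls of uniformly equivalent norms on $X$ such that each nonzero functional supports $A_t$ only for a null set of $t$.*

*Proof.* Suppose that (i) holds, and assume first that all $A_t$ lie in $B_X$. After discarding a null set, they lie in a separable closed subspace $Y$. For measurable $E\subset T$, put
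$$\varphi_E(x^*):=\int_E\sigma_{A_t}(x^*)\,d\mu(t).$$
This is the support function of the closed convex hull $C_E\subset\mu(E)B_Y$ of the integrals $\int_Ea_{n(t)}(t)\,d\mu$, where $n(\cdot)$ is measurable.

By Lemma 2.1(i), $\varphi_T$ is Fréchet differentiable on a residual set. Fix $x^*$ in this set. Since $\varphi_E$ and $\varphi_{T\setminus E}$ are convex with sum $\varphi_T$,
$$0\le\varphi_E(x^*+u^*)+\varphi_E(x^*-u^*)-2\varphi_E(x^*)=o(\|u^*\|).$$
Hence $\varphi_E$ has a Fréchet derivative $m(E)\in C_E$ at $x^*$. The set function $m$ is additive and satisfies $\|m(E)\|\le\mu(E)$. By the RNP, it has a Bochner integrable density $a:T\to Y$. Dominated convergence gives
$$\int_E\sigma_{A_t}'(x^*;u^*)\,d\mu=\langle u^*,m(E)\rangle=\int_E\langle u^*,a(t)\rangle\,d\mu.$$
So, for each $u^*$, the equality $\sigma_{A_t}'(x^*;u^*)=\langle u^*,a(t)\rangle$ holds almost everywhere. Both sides are continuous functions of $u^*|_Y$, and $Y^*$ is separable. Therefore, for almost every $t$, the equality holds for all $u^*$. For such $t$, (2.1) shows that every maximizing sequence converges weakly to $a(t)$, which is thus a maximizer in $A_t$.

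In the general case, put $A_t^j:=A_t\cap B(a_1(t),j)$ for $j\in\mathbb N$. Retracting the $a_n(t)$ radially onto this ball shows that $\{A_t^j\}$ is measurable. Apply the preceding case to the families $\{j^{-1}(A_t^j-a_1(t))\}$, and take $x^*\ne0$ in the intersection of the resulting residual sets. If $\sigma_{A_t}(x^*)<+\infty$, the continuity of $A_t$ gives $r>0$ and $M$ with $\sigma_{A_t}\le M$ on $B(x^*,r)$. Then $r\|x\|\le M-\langle x^*,x\rangle$ on $A_t$. Each maximizing sequence is therefore bounded, and so is maximizing in some $A_t^j$. This proves (ii), and (ii)$\Rightarrow$(iii) is clear.

Next, we prove the last assertion. Let $X$ be separable and fail (i). We first construct a uniformly bounded measurable family $\{D_t\}_{t\in[0,1]}$, each member containing a ball of a fixed radius, such that
$$\{t:x^*\text{ supports }D_t\}\text{ is Lebesgue null}\quad\forall x^*\ne0.\tag{3.4}$$
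If $X$ fails the RNP, the family (3.3) will do. Otherwise $X^*$ is nonseparable, and we take $d_n$, $c$ and $h_t^*$ from Proposition 2.3.

Choose a countable set $W\subset B_{X^*}$ with $\|x\|=\sup_{u^*\in W}\langle u^*,x\rangle$ for all $x$. Choose finite dimensional subspaces $\{0\}=X_0\subset X_1\subset\cdots$ with dense union. Following [15], put $|x|:=\sum_{j\ge0}2^{-j}d(x,X_j)$, and let $B$ be the unit ball of this equivalent norm. Then
$$b_k\in B,\quad|b|\ge1,\quad b_k\to b\text{ pointwise on }W\quad\Longrightarrow\quad\|b_k-b\|\to0.\tag{3.5}$$
Indeed, $\liminf_kd(b_k,X_j)\ge d(b,X_j)$, because $W$ is norming and bounded subsets of $X_j$ are relatively compact. Since $|b_k|\le|b|$, it follows that $d(b_k,X_j)\to d(b,X_j)$ for every $j$. Hence $\{b_k\}$ is totally bounded, and $b$ is its only possible cluster point.

Let $\Lambda$ be the closed convex set of all $\lambda=(\lambda_n)_{n\ge1}\in\ell_1$ such that
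$$\lambda\ge0,\qquad\sum_n\lambda_n=1,\qquad\sum_{j>n}\lambda_j\ge2^{-n}\quad\forall n.$$
Put $r(\lambda):=\sum_n\lambda_n(1-2^{-n})\in[\frac12,1]$ and
$$D_t:=\operatorname{cl}\Big\{\sum_n\lambda_nd_n(t)+r(\lambda)b:\lambda\in\Lambda,\ b\in B\Big\}.$$
These sets are convex and uniformly bounded, and each contains a translate of $\frac12B$. The family is measurable because $\Lambda\times B$ is separable.

Let $\sigma_B(x^*)=1$. For almost every $t$, one has $2^n\langle u^*,d_n(t)\rangle\to0$ for all $u^*\in W\cup\{x^*\}$. Fix such a $t$, and write $d_n:=d_n(t)$ and $\nu_n:=\langle x^*,d_n\rangle+1-2^{-n}$. Then $\nu_n\to1$, $\nu_n<1$ for all large $n$, and
$$\sigma_{D_t}(x^*)=\sup_{\lambda\in\Lambda}\sum_n\lambda_n\nu_n.\tag{3.6}$$
This supremum is not attained. Indeed, each $\lambda\in\Lambda$ has infinite support, so there are $j>n$ with $\lambda_n>0$ and $\nu_j>\nu_n$. Moving the mass at $n$ to $j$ stays in $\Lambda$ and increases the sum.

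Suppose that $x^*$ supports $D_t$ at $x=\lim_k\big(\sum_n\lambda_n^kd_n+r(\lambda^k)b_k\big)$. Then $\langle x^*,b_k\rangle\to1$, and $\{\lambda^k\}$ is maximizing in (3.6). Passing to a subsequence, assume that $\lambda^k\to\lambda\in\ell_1$ coordinatewise and $r(\lambda^k)\to r\ge\frac12$. Put $b:=(x-\sum_n\lambda_nd_n)/r$. Since $d_n\to0$ pointwise on $W\cup\{x^*\}$, we have $b_k\to b$ pointwise on this set. In particular, $|b|\ge\langle x^*,b\rangle=1$. By (3.5), $b_k\to b$ in norm, and so
$$\Big\|\sum_n(\lambda_n^k-\lambda_n)d_n\Big\|\to0.$$
Dominated convergence gives $\|(\lambda-\lambda^k)^+\|_1\to0$. Consequently,
$$c\|(\lambda^k-\lambda)^+\|_1\le\Big\langle h_t^*,\sum_n(\lambda_n^k-\lambda_n)^+d_n\Big\rangle\to0.$$
Thus $\lambda^k\to\lambda$ in $\ell_1$, and $\lambda\in\Lambda$ attains the supremum in (3.6). This contradiction proves (3.4).

To symmetrize the family, let $\{y_j\}_{j\ge1}$ be dense in $B_X$. For $(t,s)\in[0,1]^2$, put
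$$v(s):=\sum_{j\ge1}(s/2)^jy_j,\qquad A_{t,s}:=\overline{\operatorname{co}}\big((D_t+v(s))\cup-(D_t+v(s))\big).$$
This is a measurable family of unit balls of uniformly equivalent norms. By Lemma 2.2(ii), if $x^*\ne0$ supports $A_{t,s}$, then one of $\pm x^*$ supports $D_t$, or
$$2\langle x^*,v(s)\rangle=\sigma_{D_t}(-x^*)-\sigma_{D_t}(x^*).$$
The left side is analytic and nonconstant on $(-2,2)$. For each $t$, the equation therefore has only finitely many solutions $s\in[0,1]$. Now (3.4) and Fubini's theorem prove the last assertion.

Finally, if an arbitrary $X$ fails (i), then so does some separable closed subspace $Y\ne\{0\}$. For the family just constructed in $Y$, every functional described in (iii) vanishes on $Y$. Hence (iii) fails. □

The last corollary is an integral counterpart of the Edelstein–Thompson example, in which the sum of two convex bodies is open. The *Aumann integral* of a measurable family is the set of integrals of its Bochner integrable selections.

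**Corollary 3.2.** *A separable Banach space $X$ contains a uniformly bounded measurable family of closed convex sets with open Aumann integral if and only if $X$ or $X^*$ fails the RNP.*

*Proof.* If both spaces have the RNP, the first part of the preceding proof gives a selection $a$ maximizing some $x^*\ne0$ almost everywhere. Then $\int a\,d\mu$ is a boundary point of the Aumann integral that belongs to it.

Otherwise, take the family of unit balls in Theorem 3.3. Its Aumann integral $I$ is convex and has nonempty interior. If a point $\int a\,d\mu\in I$ were not interior, some $x^*\ne0$ would satisfy
$$\int\langle x^*,a(t)\rangle\,d\mu=\sigma_I(x^*)=\int\sigma_{A_t}(x^*)\,d\mu.$$
It would then support almost every $A_t$, a contradiction. □
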